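# Eigenvalue coalescence in the projected bound for partitioning a random graph

Claude

*Autonomous unpublished manuscript*

Let $G$ be a random graph with $k\ge3$ planted blocks of equal size, with edge probability $a\log n/n$ inside blocks and $b\log n/n$ between them, where $k$ and $a>b>0$ are fixed. We determine when the eigenvalue sum in the Rendl–Wolkowicz bound is differentiable at the best diagonal perturbation. With high probability it is if $\frac{a+(k-1)b}{k}-(ab^{k-1})^{1/k}>1$, and it is not if this quantity is less than 1. We also find the value of the bound up to $o(n)$.

## 1. Introduction

Let $G$ be an undirected graph on $n$ nodes with adjacency matrix $A$. Suppose that the nodes are to be divided into $k$ blocks of size $n/k$, leaving as many edges as possible uncut. Let $u$ be the vector of ones and let the columns of $V$ be an orthonormal basis of $u^\perp$. With eigenvalues in nonincreasing order, put

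$$\hat A(d)=V^{\mathrm T}(A+\operatorname{diag}d)V,\qquad g(d)=\sum_{j=1}^{k-1}\lambda_j(\hat A(d)).$$

Improving on Donath and Hoffman [8], Rendl and Wolkowicz [16, lemma 5.3] bound the number of uncut edges by

$$\beta=\frac1{2k}u^{\mathrm T}Au+\frac n{2k}\min\{g(d):u^{\mathrm T}d=0\}.$$

We say that the eigenvalues *coalesce* at $d$ if $\lambda_{k-1}(\hat A(d))=\lambda_k(\hat A(d))$. Away from such points $g$ is smooth. Coalescence at the minimizer was observed numerically in [7,16], and it is the reason for computing $\beta$ by nonsmooth methods. We ask whether it must occur when the graph really consists of $k$ clusters.

Our model has blocks $S_1,\dots,S_k$ of size $n/k$. Edges appear independently, with probability $p=a\log n/n$ inside a block and $q=b\log n/n$ between blocks. **Throughout, $k\ge3$ and $a>b>0$ are fixed**, and "whp" means with probability tending to 1 as $n\to\infty$. The answer depends on the difference of an arithmetic and a geometric mean,

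$$\Phi=\frac{a+(k-1)b}{k}-(ab^{k-1})^{1/k}.$$

We prove that the following hold whp.

- If $\Phi>1$, the minimizer $d$ is unique and $\lambda_{k-1}-\lambda_k$ is at least a constant times $\log n$ there.
- If $\Phi<1$, then at every minimizer $g$ is nondifferentiable and the eigenvalues coalesce.
- For every value of $\Phi$, the bound exceeds the value of the planted partition by $\big(\frac{(k-2)b}{2(a-b)}+o(1)\big)n$.

The threshold has a simple meaning. A node has equally many neighbours in all $k$ blocks with probability $n^{-\Phi+o(1)}$, and nodes that are nearly balanced in this way cause the coalescence.

Section 2 sets up the notation. Section 3 studies a restricted set of perturbations on which $g$ is smooth. Section 4 evaluates the bound, and sections 5 and 6 treat the two sides of the threshold.

### 1.1. RELATED RESEARCH

For $k=2$, $\beta$ is the bound of Boppana [6], who showed that it is exact on sufficiently pronounced planted bisections. It is equivalent to a semidefinite program, see [17]. That program is exact whp when $(\sqrt a-\sqrt b)^2>2$ [4,10], which is the condition $\Phi>1$ for $k=2$.

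For $k\ge3$, the threshold for recovering the blocks exactly is $(\sqrt a-\sqrt b)^2=k$ [2]. Semidefinite programs reach it [3,11,15]; see [9] for growing $k$. Those programs have of order $n^2$ entrywise inequalities, and their solution is the planted partition itself. The bound $\beta$ has no such inequalities, and we show that whp no partition attains it.

Pataki [14] explains coalescence by counting dimensions. His argument needs more than $(k-1)(n-k)$ parameters, while we have only $n-1$. Relaxations with a solution of least possible rank that differs from the planted one occur in angular synchronization with dense noise, where [5,18] give sufficient conditions. We borrow the leave-one-out method from [1,18]. Section 6 makes rigorous a cavity calculation of the kind used for vector spins in [12], with a decay estimate in the spirit of Combes and Thomas.

**EXAMPLE 1**

Let $k=3$ and $a=8b$, so that $\Phi=4b/3$. Coalescence stops at $b=3/4$, whereas exact recovery begins only at $b=3/(9-4\sqrt2)\approx0.897$. For every $b$, the bound lies $(1/14+o(1))n$ above the planted value.

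## 2. Preliminaries

Put $r=k-1$, $L=\log n$, $\gamma=(a-b)L/k$ and $v=bL/r$. The positive constants $C,\kappa$ depend only on $a,b,k$ and may change from line to line, and $n$ is large. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a family indexed by the nodes, $x_i=O_2(h)$ means $(\frac1n\sum|x_i|^2)^{1/2}=O(h)$. In a formula about a node $i$, a free index $j$ denotes the block containing $i$.

A *frame* is an $n\times r$ matrix $Z$, with rows $z_i$, such that $Z^{\mathrm T}u=0$ and $Z^{\mathrm T}Z=\frac nrI$. Let $\operatorname{dist}(Z,Z')$ be the minimum of $\|Z-Z'Q\|_F$ over orthogonal $Q$.

Fix unit vectors $\sigma_1,\dots,\sigma_k\in\mathbb R^r$ with pairwise scalar products $-1/r$. Then $\sum\sigma_j=0$ and $\sum\sigma_j\sigma_j^{\mathrm T}=\frac krI$. Put $\Pi_j=I-\sigma_j\sigma_j^{\mathrm T}$. An equipartition defines a frame $Y$ whose rows on the $j$th block equal $\sigma_j$, and it leaves

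$$\frac1{2k}u^{\mathrm T}Au+\frac r{2k}\operatorname{tr}Y^{\mathrm T}AY \tag{1}$$

edges uncut. The frame of the planted partition is $\Sigma$.

For $t\in\mathbb R^n$ let $\theta_1\ge\dots\ge\theta_{n-1}$ be the eigenvalues of $V^{\mathrm T}(A-\operatorname{diag}t)V$, and define

$$\ell(t,Z)=\operatorname{tr}Z^{\mathrm T}AZ+\sum_it_i(1-|z_i|^2),\qquad f(t)=\max_Z\ell(t,Z)=\sum_it_i+\frac nr\sum_{m=1}^r\theta_m .$$

Adding a multiple of $u$ to $t$ does not change $f$, and $f(\gamma u-d)=\frac nrg(d)$ when $u^{\mathrm T}d=0$. Thus $\beta$ is (1) with the trace replaced by $\min f$.

A maximizing $Z$ is called a *top frame* for $t$. It satisfies

$$t_iz_i=(AZ)_i-\Lambda z_i-c,\qquad \Lambda=\tfrac rnZ^{\mathrm T}(A-\operatorname{diag}t)Z, \tag{2}$$

for some $c\in\mathbb R^r$, and $\Lambda$ has eigenvalues $\theta_1,\dots,\theta_r$. The vector $(1-|z_i|^2)_i$ is a subgradient of $f$, and is the gradient if $\theta_r>\theta_{r+1}$. For any frame $Z'$,

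$$\ell(t,Z)-\ell(t,Z')\ge\tfrac12(\theta_r-\theta_{r+1})\operatorname{dist}(Z,Z')^2. \tag{3}$$

Indeed, if $\phi_m$ are the principal angles, the left side is at least $\frac nr(\theta_r-\theta_{r+1})\sum\sin^2\phi_m$, and the squared distance is $\frac{2n}r\sum(1-\cos\phi_m)$.

For $\Delta\in\mathbb R^k$ with $\sum\Delta_j=0$, put $\hat\Delta=\frac rk\sum\Delta_j\sigma_j\sigma_j^{\mathrm T}$ and $D_j=\Pi_j(\Delta_jI-\hat\Delta)\Pi_j$. Direct calculation gives

$$\hat\Delta\sigma_j+\frac1k\sum_m\Delta_m\sigma_m=\Delta_j\sigma_j,\qquad \operatorname{tr}D_j=\frac{k(k-2)}{k-1}\Delta_j. \tag{4}$$

Let $\bar A$ have entries $p$ within blocks, diagonal included, and $q$ elsewhere. It equals $\gamma\frac rn\Sigma\Sigma^{\mathrm T}$ plus a multiple of $uu^{\mathrm T}$. Call a symmetric nonnegative matrix $\bar A+H$ *admissible* if its row sums are at most $C_0L$, if $\|H\|\le C_0L^{1/2}$, and if the rows $\zeta_i$ of $H\Sigma$ satisfy

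$$|\operatorname{avg}\zeta_i|\le C_0,\qquad \operatorname{avg}|\zeta_i|^4\le C_0L^2,\qquad \|\operatorname{avg}\Pi_j\zeta_i\zeta_i^{\mathrm T}\Pi_j-v\Pi_j\|\le C_0, \tag{5}$$

with averages over each block $S_j$. For a node set $R$, let $A^R$ arise from $A$ by replacing the rows and columns in $R$ with those of $\bar A$. It depends only on $G-R$.

**LEMMA 2.1**

There is a constant $C_0$ such that, for each fixed $\delta>0$, whp all $A^R$ with $|R|\le n^{1-\delta}$ are admissible.

*Proof*

First let $R=\emptyset$. Chernoff's bound handles the row sums. By [10, theorem 5], a graph with independent edges of probability at most $p$, where $c_0L/n\le p\le1/2$ for some fixed $c_0>0$, has $\|A-\mathbb EA\|=O(\sqrt{np})$ whp. This bounds $\|H\|$.

Up to $O(p)$, $\zeta_i$ is a combination of the $\sigma_m$ whose coefficients are independent centred binomial variables. Those with $m\ne j$ have variance $bL/k+o(1)$, and $\Pi_j\sigma_j=0$. Hence (5) holds for the expectations of the averages. Two nodes share only one edge variable, so the averages have variance $L^{O(1)}/n$, and Chebyshev's inequality applies.

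Passing to $A^R$ does not increase $\|H\|$ and adds at most $aL$ to a row sum. All $\zeta_i$ are $O(L)$, and their changes have total length $O(L|R|)$. So the averages change by $o(1)$. □

Finally let $\mu_1=a/k$ and $\mu_2=\dots=\mu_k=b/k$, and let $\mu$ be their geometric mean. Thus $\Phi=\sum(\mu_m-\mu)$. The numbers $\log(\mu/\mu_m)$ sum to zero, so they equal $y^{\mathrm T}\sigma_m$ for some $y\in\mathbb R^r$. Fix $0<\varepsilon<(a-b)/(2k)$ so small that

$$\Phi':=\Phi-2\varepsilon|y|>0,\qquad\text{and }\ \Phi'>1\ \text{ if }\ \Phi>1.$$

## 3. Restricted diagonal perturbations

Let $\bar t_j$ be the average of $t$ over $S_j$, and set

$$\mathcal T=\{t:\ \textstyle\sum t_i=n\gamma,\quad t_i\ge\varepsilon L\ \ \forall i,\quad \bar t_j\le\gamma+L^{3/4}\ \ \forall j\}.$$

For the moment $A=\bar A+H$ is any admissible matrix. For $t\in\mathcal T$, testing on the column space of $\Sigma$ gives $\theta_r\ge-L^{3/4}-\|H\|$. Since $V^{\mathrm T}\bar AV$ has rank $r$, also $\theta_{r+1}\le-\varepsilon L+\|H\|$. Hence

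$$\theta_r-\theta_{r+1}\ge\varepsilon L/2\qquad\text{on }\mathcal T. \tag{6}$$

Choose a minimizer $t$ of $f$ on $\mathcal T$, and a top frame $Z$ for $t$ with $\Sigma^{\mathrm T}Z$ symmetric positive semidefinite. We call $(t,Z)$ the *restricted pair* of $A$. By (6) and first-order optimality it is a saddle point, that is, $\ell(t,Z)\le\ell(t',Z)$ for all $t'\in\mathcal T$.

**LEMMA 3.1**

We have $\|Z-\Sigma\|_F^2=O(n/L)$. If $(t',Z')$ is the restricted pair of another admissible matrix $A'$, then

$$\operatorname{dist}(Z,Z')\le\frac CL\big(\|(A-A')Z\|_F+\|(A-A')Z'\|_F\big).$$

*Proof*

Rotate $Z'$ to realize the distance. By (3), (6) and the two saddle point properties,

$$\tfrac{\varepsilon L}4\|Z-Z'\|_F^2\le\ell(t,Z)-\ell(t,Z')\le\ell(t',Z)-\ell(t',Z')\le\operatorname{tr}(Z-Z')^{\mathrm T}(A-A')(Z+Z').$$

This proves the second claim. The same argument applies to $A'=\bar A$, with saddle point $(\gamma u,\Sigma)$, and gives the first. □

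**THEOREM 3.1**

Let $A$ be admissible with restricted pair $(t,Z)$. Put $\xi_i=z_i-\sigma_j$ and $\mathcal B=\{i:t_i=\varepsilon L\}$.

(a) $\Lambda$ and $c$ are $O(L^{1/2})$, and all $t_i\le C_1L$ for a constant $C_1$.

(b) There is a number $\rho$ with $|z_i|^2\le\rho$ for all $i$, with equality outside $\mathcal B$. Moreover $|\mathcal B|=O(n/L^2)$ and $\rho=1+O(|\mathcal B|/n)$.

(c) $\xi_i=\gamma^{-1}\Pi_j\zeta_i+O_2(1/L)$ and $|\xi_i|^2=O_2(1/L)$.

*Proof*

*Step 1: pointwise estimates.* Let $\Xi=Z-\Sigma$. The frame conditions give $\Xi^{\mathrm T}u=0$ and $\Sigma^{\mathrm T}\Xi=-\frac12\Xi^{\mathrm T}\Xi$. Therefore the rows of $\bar A\Xi$ are $O(1)$, and the block averages are

$$\bar\xi_j=-\tfrac r{2n}\Xi^{\mathrm T}\Xi\sigma_j=O(1/L). \tag{7}$$

Using $\|H\Xi\|_F=O(\sqrt n)$, we get $(AZ)_i=\gamma\sigma_j+\zeta_i+\eta_i$ with $\eta_i=O_2(1)$. Put $w_i=L^{1/2}+|\zeta_i|+|\eta_i|$.

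From $f(t)\le f(\gamma u)$ we get $\operatorname{tr}\Lambda\le r\|H\|$. With the lower bound on $\theta_r$, this gives $\|\Lambda\|=O(L^{3/4})$. By Markov's inequality, each $S_j$ contains a node $o=o_j$ with $|\xi_o|=O(L^{-1/2})$ and $w_o=O(L^{1/2})$. There (2) reads

$$c=(\gamma-t_o)z_o+O(L^{1/2}+\|\Lambda\|).$$

Since $k\ge3$, the vectors $\sigma_1,\sigma_2$ are linearly independent. Comparing $o_1$ and $o_2$ yields

$$c=O(L^{1/2}+\|\Lambda\|), \tag{8}$$

and so $t_{o_j}=\gamma+O(L^{3/4})>\varepsilon L$ for every $j$.

Within a block, $t$ may be lowered at a node outside $\mathcal B$ and raised equally at any other node. By optimality there are numbers $\rho_j$ with $|z_i|^2\le\rho_j$, with equality outside $\mathcal B$. The node $o_j$ shows that $\rho_j=1+o(1)$.

It follows that $z_i$ is the projection of $t_iz_i/(\varepsilon L)$ onto the ball of radius $\sqrt{\rho_j}$, and that $t_i=\max(\varepsilon L,|t_iz_i|/\sqrt{\rho_j})$. Both are Lipschitz functions of $t_iz_i$. By (2),

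$$|t_iz_i-t_oz_o|\le Cw_i+\|\Lambda\|\,|z_i-z_o|.$$

As $\|\Lambda\|=o(L)$, we obtain $|z_i-z_o|\le Cw_i/L$ and $|t_i-t_o|\le Cw_i$. Thus

$$|\xi_i|\le C\min(1,w_i/L),\qquad |t_i-\bar t_j|\le Cw_i .$$

Now $\min(w_i,w_i^2/L)\le C(1+|\zeta_i|^2/L+|\eta_i|)=O_2(1)$ by (5), and $w_i\ge\kappa L$ on $\mathcal B$. Hence

$$(t_i-\bar t_j)\xi_i=O_2(1),\qquad |\xi_i|^2=O_2(1/L),\qquad |\mathcal B|=O(n/L^2). \tag{9}$$

*Step 2: linearization.* By (9),

$$2\sigma_j^{\mathrm T}\xi_i=|z_i|^2-1-|\xi_i|^2=\rho_j-1+O_2(1/L).$$

Averaging and using (7), we find $\sigma_j^{\mathrm T}\xi_i=O_2(1/L)$.

Put $\Delta_j=\bar t_j-\gamma=O(L^{3/4})$. The formula for $\Lambda$ in (2) gives $\Lambda=-\hat\Delta+O(L^{1/2})$. Applying $\Pi_j$ to (2) therefore yields

$$(\gamma I+D_j)\Pi_j\xi_i=\Pi_j\zeta_i+c_j+O_2(1),$$

where $c_j$ depends only on the block. Averaging shows that $c_j=O(1)$. So

$$\xi_i=(\gamma I+D_j)^{-1}\Pi_j\zeta_i+O_2(1/L). \tag{10}$$

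*Step 3: the block averages.* Subtracting a small common positive multiple of $\Delta_j$ from each $t_{o_j}$ keeps $t$ in $\mathcal T$. Hence $\sum_j\Delta_j(\rho_j-1)\ge0$. On the other hand, (7), (10) and (5) give

$$\sum_i\Delta_j(|z_i|^2-1)=\sum_i\xi_i^{\mathrm T}(\Delta_jI-\hat\Delta)\xi_i=\frac{nv}k\sum_j\operatorname{tr}D_j(\gamma I+D_j)^{-2}+O(n|\Delta|L^{-3/2}).$$

The left side differs from $\frac nk\sum_j\Delta_j(\rho_j-1)$ by $O(|\Delta||\mathcal B|)$. For $x=o(\gamma)$ we have $x/(\gamma+x)^2\le x/\gamma^2-x^2/\gamma^3$. By (4), $\sum\operatorname{tr}D_j=0$ and $\sum\|D_j\|_F^2\ge\kappa|\Delta|^2$. Consequently

$$0\le-\kappa|\Delta|^2L^{-2}+C|\Delta|L^{-3/2},$$

which means $|\Delta|=O(L^{1/2})$.

The upper constraints on $\bar t_j$ are thus slack. We may then transfer weight between the nodes $o_j$, so all $\rho_j$ are equal. With $\sum|z_i|^2=n$ this proves (b). Also $\Lambda=O(L^{1/2})$, so (8), (2) and the bound on the row sums give (a). Finally (9) and (10) give (c). □

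The next lemma says that $Z$ determines the multipliers in (2). Write $x\wedge z=xz^{\mathrm T}-zx^{\mathrm T}$.

**LEMMA 3.2**

Let $Z$ be as in theorem 3.1. Let $\Gamma$ be symmetric with trace zero, let $h\in\mathbb R^r$, and put $\psi(z)=(\Gamma z+h)\wedge z$. Then

$$\Big(\frac1n\sum_i\|\psi(z_i)\|_F^2\Big)^{1/2}\ge\kappa L^{-1/2}(\|\Gamma\|+|h|).$$

*Proof*

Assume $\|\Gamma\|+|h|=1$. By theorem 3.1(c),

$$\psi(z_i)=\psi(\sigma_j)+\gamma^{-1}\psi'(\sigma_j)\Pi_j(\zeta_i-\bar\zeta_j)+O_2(1/L).$$

By (5), the sum of the first two terms has mean square

$$\|\psi(\sigma_j)\|_F^2+(1+o(1))v\gamma^{-2}\|\psi'(\sigma_j)\Pi_j\|_F^2$$

on $S_j$. By compactness it suffices to show that $\psi(\sigma_j)$ and $\psi'(\sigma_j)\Pi_j$ cannot vanish for all $j$.

Suppose they do. Then $\Gamma\sigma_j+h=\Delta_j\sigma_j$ for some numbers $\Delta_j$. Multiplying by $\sigma_j^{\mathrm T}$ and summing gives $\Gamma=\hat\Delta$, and the trace gives $\sum\Delta_j=0$. Since $\psi'(\sigma_j)\xi=((\Gamma-\Delta_jI)\xi)\wedge\sigma_j$, we get $D_j=0$. By (4), $\Delta=0$, and so $\Gamma=0$ and $h=0$, a contradiction. □

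From now on $A$ is again the adjacency matrix of the random graph.

**LEMMA 3.3**

Let $R$ be a nonrandom set with $|R|\le n^{1-\delta}$, and let $\mathcal B$ belong to the restricted pair of $A^R$. For fixed $\delta>0$ and $\varphi<\Phi'$, whp $|\mathcal B|\le n^{1-\varphi}$.

*Proof*

For $i\in\mathcal B$, (2) and theorem 3.1 give $|(A^RZ)_i|\le(\varepsilon+o(1))L$. This excludes $i\in R$, where $(A^RZ)_i=\gamma\sigma_j+O(1)$.

For $i\notin R$, let $U$ be its set of neighbours outside $R$, and let $h_i$ be the sum of the rows of $\Sigma$ indexed by $U$. Let $Z'$ be the restricted frame of $A^{R\cup\{i\}}$. Both frames have bounded rows, so lemma 3.1 gives $\operatorname{dist}(Z,Z')=O(1)$. By the Cauchy–Schwarz inequality,

$$|(A^RZ)_i|=\Big|\sum_{l\in U}z'_l\Big|+O(L^{1/2})\ge|h_i|-\sum_{l\in U}|\xi'_l|-O(L^{1/2}).$$

Now $U$ is independent of $A^{R\cup\{i\}}$. Given this matrix, assumed admissible, the last sum has independent terms in $[0,3]$ and mean $O(L^{1/2})$. By Chernoff's bound it exceeds $\varepsilon L/2$ with probability at most $(CL^{-1/2})^{\varepsilon L/6}=o(1/n)$. So whp $|h_i|\le2\varepsilon L$ for all $i\in\mathcal B$.

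For $i\in S_1$,

$$\mathbb E\,e^{y^{\mathrm T}h_i}\le\exp\Big(L\sum_m\mu_m(\mu/\mu_m-1)+o(1)\Big)\le2n^{-\Phi}.$$

Hence $\Pr(|h_i|\le2\varepsilon L)\le2n^{-\Phi'}$. The other blocks are treated alike, and Markov's inequality finishes the proof. □

## 4. The value of the bound

We now mark restricted pairs by a superscript 0, and compare them with unrestricted minimizers.

**LEMMA 4.1**

Let $A$ and $A^R$ be admissible, and let $(t^0,Z^0)$ be the restricted pair of $A^R$.

(a) If $\sum t_i=O(nL)$, then $t_i\ge-2|\theta_1|-1$ for all $i$.

(b) The function $f$ has a minimizer $t$ with $\sum t_i=n\gamma$. Every such $t$ satisfies $\theta_1,\theta_r=O(L)$ and

$$\sum_i(t^0_i-t_i)(1-|z^0_i|^2)\le CL|\mathcal B|. \tag{11}$$

*Proof*

For (a), evaluate the quadratic form of $A-\operatorname{diag}t$ at the $i$th unit vector minus $u/n$.

For (b), suppose $\sum t_i=n\gamma$ and $f(t)\le f(\gamma u)$. Then $\theta_1+\dots+\theta_r\le r\|H\|$, while the sum of all $\theta_m$ is at least $-CnL$. So $\theta_r\ge-CL$, and then $\theta_1\le CL$. By (a), all $t_i\ge-CL$. This sublevel set is therefore compact. Since $\sum(t_i^0-t_i)=0$, the left side of (11) equals $\sum_{i\in\mathcal B}(\varepsilon L-t_i)(\rho-|z_i^0|^2)$, which is at most $CL|\mathcal B|$. □

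**THEOREM 4.1**

Let $k\ge3$ and $a>b>0$ be fixed, and let $\beta_*$ be the number of edges inside the planted blocks. Whp

$$\beta=\beta_*+\frac{(k-2)b}{2(a-b)}\,n+O\big(n/\sqrt{\log n}\big),$$

and every equipartition leaves at most $\beta-\kappa n$ edges uncut.

*Proof*

Take $R=\emptyset$ and write $Z=Z^0$. By (11),

$$f(t^0)\ge\min f\ge\ell(t,Z)\ge f(t^0)-CL|\mathcal B|.$$

By theorem 3.1(a) and (b), both $f(t^0)$ and $\min f$ are therefore $\operatorname{tr}Z^{\mathrm T}AZ+O(n/L)$. Using $\Sigma^{\mathrm T}\Xi=-\frac12\Xi^{\mathrm T}\Xi$ and then theorem 3.1(c), we obtain

$$\begin{aligned}\operatorname{tr}Z^{\mathrm T}AZ-\operatorname{tr}\Sigma^{\mathrm T}A\Sigma&=-\gamma\|\Xi\|_F^2+2\sum_i\zeta_i^{\mathrm T}\xi_i+O(nL^{-1/2})\\&=\gamma^{-1}\sum_i|\Pi_j\zeta_i|^2+O(nL^{-1/2}).\end{aligned}$$

By (5) this is $n(k-2)v/\gamma+O(nL^{-1/2})$. Multiplication by $r/(2k)$ gives the first claim.

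Let $Y$ be any rotation of the frame of an equipartition. By the first identity in (4), there is a pair $(\Gamma,h)\ne0$ as in lemma 3.2 whose $\psi$ vanishes on every row of $Y$. Since $\psi$ is Lipschitz on bounded sets, that lemma forces $\|Z-Y\|_F^2\ge\kappa n/L$. By (3) and (6), $\operatorname{tr}Y^{\mathrm T}AY=\ell(t^0,Y)\le f(t^0)-\kappa n$. □

## 5. Separation above the threshold

**THEOREM 5.1**

Let $k\ge3$ and $a>b>0$ be fixed with $\Phi>1$. Whp $g$ has a unique minimizer $d$ on $u^\perp$, and

$$\lambda_{k-1}(\hat A(d))-\lambda_k(\hat A(d))\ge\kappa\log n.$$

*Proof*

By lemma 3.3 with $R=\emptyset$ and $\varphi>1$, whp $\mathcal B$ is empty. Then all rows of $Z^0$ are unit vectors, so the gradient of the convex function $f$ vanishes at $t^0$. Thus $t^0$ is a global minimizer, and (6) gives the gap.

Let $t$ be another minimizer with the same sum. Then $\ell(t,Z^0)=\ell(t^0,Z^0)=f(t)$, so $Z^0$ is a top frame for $t$, and $\operatorname{tr}\Lambda=\operatorname{tr}\Lambda^0$. Subtracting the two instances of (2) gives

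$$((\Lambda-\Lambda^0)z^0_i+c-c^0)\wedge z_i^0=0\qquad\text{for all } i.$$

By lemma 3.2, $\Lambda=\Lambda^0$ and $c=c^0$. Hence $t=t^0$. □

## 6. Coalescence below the threshold

Let $\Phi<1$. We set aside some nodes, solve the restricted problem without their edges, and then look among them for nodes on which the pulls of the neighbours cancel.

Fix $R\subset S_1$ with $|R|=\lceil n^{(1+\Phi)/2}\rceil$. Let $t^0,Z^0,\Lambda^0,c^0,\rho,\mathcal B,\xi_l,\zeta_l$ belong to $A^R$. By lemma 3.3 we can fix $\alpha>0$ such that whp $|R|,|\mathcal B|\le n^{1-4\alpha}$. Put $K=C_0L+1$ and $\tau=\mu/(3C_1)$.

For $i\in R$ let $U=U(i)$ be its set of neighbours outside $R$, and let $U_m$ be the set of nodes within distance $m$ of $U$ in $G-R$. Let $\mathcal B_i$ be the union of $\mathcal B$ and all $U(i')$ with $i'\in R\setminus\{i\}$. Put

$$n_j=\lfloor\mu L+\tfrac rk\sigma_j^{\mathrm T}c^0\rfloor=\mu L+O(L^{1/2}).$$

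We call $i$ *balanced* if

(i) $|U\cap S_j|=n_j$ for all $j$;

(ii) $\big|\sum_{l\in U}z_l^0-c^0\big|\le\tau$ and $\sum_{l\in U}|\xi_l|^2\le L^{1/2}$;

(iii) $i$ has no neighbour in $R$, and $|U_m\cap\mathcal B_i|\le K^{m+1}n^{-2\alpha}$ for $0\le m\le L$.

**LEMMA 6.1**

Whp there are at least $k+1$ balanced nodes.

*Proof*

Condition on $G-R$, with $A^R$ admissible and $|\mathcal B|\le n^{1-4\alpha}$. By Stirling's formula, (i) has probability

$$\pi=\exp\Big(-L\sum_j\big(\mu\log(\mu/\mu_j)-\mu+\mu_j\big)+o(L)\Big)=n^{-\Phi+o(1)}.$$

In particular $\pi|R|\to\infty$.

Given (i), we may treat $U$ as $n_j$ independent uniform samples from each $S_j\setminus R$, at a cost of $O(L^2/n)$ in probability. By theorem 3.1(c), $z_l^0=\sigma_j+\gamma^{-1}\Pi_j\zeta_l+O_2(1/L)$. Note that $\zeta$ vanishes on $R$, so (5) controls the sample moments. The mean of $\sum_Uz_l^0$ is thus

$$\sum_j n_j\sigma_j+O(1)=c^0+O(1).$$

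The sum of the remainder terms has variance $O(1/L)$. The fourth moments of the terms $\gamma^{-1}\Pi_j\zeta_l$ sum to $O(1/L)$, and their covariances sum to $\mu Lv\gamma^{-2}\sum_j\Pi_j+o(1)$. The leading term is a fixed positive multiple of $I$.

By Lyapunov's central limit theorem, the centred sum converges to a nondegenerate Gaussian along every sequence of such conditionings. So the first inequality in (ii) has probability bounded away from zero. The second holds with probability $1-o(1)$, since its left side has mean $O(1)$. Conditions (i) and (ii) are independent for different $i$. Hence whp at least $\kappa\pi|R|$ nodes satisfy both.

Given (i), a neighbour in $R$ has probability at most $p|R|=o(1)$. By the degree bound, whp all $|\mathcal B_i|\le n^{1-3\alpha}$. The set $\mathcal B_i$ is independent of $U$, and a given node lies in $U_m$ with probability $O(K^{m+1}/n)$. By Markov's inequality, given (i) and any $\mathcal B_i$ of this size, (iii) fails with probability $o(1)$. So whp only $o(\pi|R|)$ nodes are lost. □

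**THEOREM 6.1**

Let $k\ge3$ and $a>b>0$ be fixed with $\Phi<1$. Whp no frame $Z$ with unit rows has $\operatorname{tr}Z^{\mathrm T}AZ=\min f$. Consequently, at every minimizer $d$ of $g$ on $u^\perp$, the function $g$ is nondifferentiable and

$$\lambda_{k-1}(\hat A(d))=\lambda_k(\hat A(d)).$$

*Proof*

At a differentiable minimizer a top frame has unit rows, so the first claim implies the second. We work on the events of lemmas 2.1, 3.3 and 6.1. Suppose that such a frame $Z$ exists, and let $t$ be as in lemma 4.1(b). Then $Z$ is a top frame for $t$.

*Step 1: global comparison.* Apply (3) to $A^R$ at $t^0$, and add the inequality $\ell(t,Z)-\ell(t,Z^0)\ge0$ for $A$. The absolute values of the entries of $A-A^R$ sum to $O(L|R|)$, so (11) yields

$$\tfrac{\varepsilon L}4\operatorname{dist}(Z,Z^0)^2\le CL(|R|+|\mathcal B|).$$

After rotating $Z$, we have $e_l:=z_l-z_l^0=O_2(n^{-2\alpha})$.

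Add a constant of size $O(L)$ to all $t_l$ so that $\operatorname{tr}\Lambda=\operatorname{tr}\Lambda^0$. Let $\psi$ be formed from $\Gamma=\Lambda-\Lambda^0$ and $h=c-c^0$. By (2),

$$\psi(z_l)=\big((AZ)_l-\Lambda^0z_l-c^0\big)\wedge z_l .$$

The right side vanishes when $A,Z$ are replaced with $A^R,Z^0$, so it is $O_2(Ln^{-2\alpha})$. Moreover $\psi(z_l^0)-\psi(z_l)=O_2(n^{-2\alpha}(\|\Gamma\|+|h|))$. Lemma 3.2 now gives $\|\Gamma\|+|h|=O(n^{-\alpha})$. In particular $\theta_1,\theta_r=O(L^{1/2})$, and lemma 4.1(a) gives

$$t_l\ge-CL^{1/2}\qquad\text{for all }l. \tag{12}$$

For $l\notin R$, subtracting the two instances of (2) yields

$$\delta_l:=t_lz_l-t_l^0z_l^0=\sum_{x\notin R}a_{lx}e_x+\sum_{x\in R}a_{lx}z_x-\Lambda^0e_l+O(n^{-\alpha}). \tag{13}$$

*Step 2: local comparison.* Fix a balanced node $i$. For unit vectors $z,z'$ and scalars $s,s'$,

$$(sz-s'z')^{\mathrm T}(z-z')=\tfrac12(s+s')|z-z'|^2.$$

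For $l\notin R\cup\mathcal B$, apply this to $z_l$ and $z_l^0/\sqrt\rho$. By (12), $t_l^0\ge\varepsilon L$ and $\rho=1+O(n^{-4\alpha})$, it gives $|e_l|\le C|\delta_l|/L+O(n^{-\alpha})$. Insert (13) and absorb the term $\Lambda^0e_l$. For all $l\notin R$ we obtain

$$|e_l|\le\frac CL\Big|\sum_{x\notin R}a_{lx}e_x\Big|+C\big(L^{-1}1_U(l)+1_{\mathcal B_i}(l)+n^{-\alpha}\big). \tag{14}$$

Let $M$ be the largest integer with $K^{M+1}\le n/L$, and put $E_m=(\sum_{l\in U_m}|e_l|^2)^{1/2}$. Since $|U_m|\le K^{m+1}$, the principal submatrix of $A$ on $U_M$ has norm at most $\|H\|+pn/L=O(L^{1/2})$. So (14) and (iii) give

$$E_m\le CL^{-1/2}E_{m+1}+CL^{-1/2}+CK^{(m+1)/2}n^{-\alpha},\qquad m<M.$$

Here $M=O(L/\log L)$, so $C^M=n^{o(1)}$ and $L^M=n^{1-o(1)}$. Also $E_M=O(n^{1/2-2\alpha})$. Iterating, we find

$$E_1\le CL^{-1/2}+n^{-\alpha+o(1)}=O(L^{-1/2}).$$

*Step 3: the response of the neighbours.* By (iii), $U_1$ does not meet $\mathcal B_i$. Thus $i$ is the only neighbour in $R$ of a node of $U$, and (13) gives

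$$\sum_{l\in U}|\delta_l-z_i|^2\le CLE_1^2+o(1)=O(1).$$

For $l\in U$ it follows from (12) that $t_l=t_l^0+O(1)$ and that $z_l$ is the normalization of $t_l^0z_l^0+\delta_l$. Therefore

$$e_l=(I-z_l^0z_l^{0\mathrm T})\delta_l/t_l^0+O(L^{-2}).$$

With $\chi=\sum_{l\in U}1/t_l^0$, we get

$$z_i^{\mathrm T}\sum_{l\in U}e_l=\chi-\sum_{l\in U}\frac{(z_i^{\mathrm T}z_l^0)^2}{t_l^0}+o(1).$$

By (i) and (ii), $\sum_U(z_i^{\mathrm T}z_l^0)^2=(k\mu/r+o(1))L$. As $t_l^0\le C_1L$, the subtracted sum is at least $3\tau$. Equation (2) at $i$, together with (ii), now gives

$$t_i+\theta_r\le t_i+z_i^{\mathrm T}\Lambda z_i=z_i^{\mathrm T}\Big(\sum_{l\in U}z_l-c\Big)\le\chi-2\tau+o(1). \tag{15}$$

*Step 4: too many large eigenvalues.* Let $x$ have entry 1 at $i$, entries $1/t_l^0$ on $U$, and zeros elsewhere. Since $A$ is nonnegative, (15) gives

$$x^{\mathrm T}(A-\operatorname{diag}t-\theta_rI)x\ge2\chi-(t_i+\theta_r)-\sum_{l\in U}\frac{t_l+\theta_r}{(t_l^0)^2}\ge2\tau-o(1)>0.$$

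By (iii), the vectors $x$ of different balanced nodes have disjoint supports with no edges between them. By lemma 6.1 the form is then positive definite on a space of dimension $k+1$, and hence on a $k$-dimensional subspace of $u^\perp$. This says $\theta_k>\theta_r=\theta_{k-1}$, a contradiction. □

*Remark*

Karisch and Rendl [13] express $\beta$ as a semidefinite program: maximize $\frac12\operatorname{tr}AT$ subject to $\operatorname{diag}T=u$, $Tu=\frac nku$ and $0\preceq T\preceq\frac nkI$. A feasible $T$ has rank at least $k$, with equality exactly when $T=\frac1kuu^{\mathrm T}+\frac rkZZ^{\mathrm T}$ for a frame with unit rows. So $\Phi=1$ is also the threshold for this program to have an optimal solution of rank $k$.

## 7. Summary and conclusions

For a fixed number $k\ge3$ of equal planted blocks and logarithmic degrees, the projected bound whp misses the optimum by a linear number of edges (theorem 4.1). Boppana's exactness theorem thus does not extend to this setting. There is still a sharp threshold, but it concerns the smoothness of the eigenvalue sum at its minimizer (theorems 5.1 and 6.1). By the inequality of arithmetic and geometric means,

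$$k\Phi-(\sqrt a-\sqrt b)^2=2\sqrt{ab}+(k-2)b-k(ab^{k-1})^{1/k}>0.$$

So for every $k\ge3$ the minimizer becomes a smooth point strictly before exact recovery of the blocks is possible. We have not treated the critical case $\Phi=1$, unequal block sizes, or growing $k$.
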